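\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ch}{\operatorname{ch}}

\title{Ising Game on Random Graphs with Power-Law Noise:\\ Hysteresis beyond the Annealed Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noisy binary choice (Ising) game is studied on the configuration model itself, without the annealed approximation. The degree distribution is arbitrary with finite mean, and the noise has a symmetric density with power-law tails, as for Student noise. The external bias $H$ and the coupling $J$ satisfy $|H|\le J/2$. Agents revise their choices either simultaneously or one at a time in a fixed random order. Let $\beta$ be the inverse noise level and $b=2\beta J\le1$, and let $R$ be the mean of $\min(bk,1/b)$, where $k$ is the degree of a neighbour. It is proved that the game forgets its initial state when $R$ is small and shows hysteresis when $R$ is large, with constants that depend only on the noise. Consequently, for power-law degrees a disordered phase at high noise exists for exponents above $5/2$ and not below, whereas the annealed approximation and the Ising model both give the exponent $3$. It also follows that raising the noise can create order, and that for some degree distributions the two phases alternate infinitely often. For revision by independent Poisson clocks only the hysteresis half is proved.
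\end{abstract}

\section{Introduction}

In models of choice with social interactions \cite{BD01,BD03} each agent picks one of two actions, gains from agreeing with its neighbours and receives random utility shocks. The basic question is when such a population has a memory, so that its long-run average choice depends on where it started. The answer may depend on both the network and the law of the shocks.

Leonidov, Savvateev and Semenov \cite{LSS} studied this question for the Ising game with general noise on random graphs. They used the annealed approximation, which replaces the adjacency matrix by its mean, and found that hysteresis sets in at
\begin{equation}\label{annealed}
(\beta J)_{\rm crit}=\frac1{4\Phi(0)}\,\frac{\E_\pi[k]}{\E_\pi[k^2]}.
\end{equation}
Here $\pi$ is the degree distribution and $\Phi$ is the density of the difference of two shocks. The noise enters only through $\Phi(0)$. If $\E_\pi[k^2]=\infty$, hysteresis is predicted at every noise level for each of the noises considered there: Gumbel, Gauss and Student.

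For Gumbel noise the game reduces to the Ising model. In that case the second-moment criterion was derived in \cite{DGM,LVVZ} and proved by Dommers, Giardin\`a and van der Hofstad \cite{DGH}. For other noises the dynamics is in general not reversible, and its stationary law is not known. Ferreira and Metz \cite{FM} solved the simultaneous dynamics with general noise in the limit of infinite mean degree. In that limit the critical point again depends on the noise only through its density at zero.

Several related models show effects similar to those found below. The degree exponent $5/2$ appears in mean-field calculations for majority rules \cite{ZL,Chen}, where it comes from the $\sqrt k$ sensitivity of the sign function. Re-entrant transitions caused by degree heterogeneity were found by physics methods in equilibrium spin models \cite{DBDM}. On the rigorous side, Ding and Huang \cite{DH} proved non-ergodicity of the noisy majority vote on trees at low noise. Extinction of contact processes with unbounded degrees was studied in \cite{BNNS,BKV}. I know of no earlier proof of a disordered phase for the Ising game when $\E_\pi[k^2]=\infty$.

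The present paper treats noise with power-law tails on the actual sparse random graph, with agents revising simultaneously or in a fixed random order, and with bias $|H|\le J/2$. There are three results.

First, for $b=2\beta J\le1$ and every degree distribution with finite mean, the phase is determined up to constants by
\begin{equation}\label{defR}
R(b)=\sum_k\rho_k\min\Bigl(bk,\frac1b\Bigr),\qquad \rho_k=\frac{k\pi_k}{\E_\pi[k]}.
\end{equation}
Without the cap $1/b$ this would be the parameter $b\,\E_\pi[k^2]/\E_\pi[k]$ of \eqref{annealed}.

Second, the second-moment criterion fails. For $\pi_k\asymp k^{-\tau}$ the game is disordered at high noise if $\tau>5/2$, although $\E_\pi[k^2]=\infty$ for $\tau\le3$.

Third, the phase is not monotone in the noise level. Raising the noise can create hysteresis, and there can be infinitely many transitions.

The cap has the following heuristic explanation. An agent of degree $k$ shifts the mean choice of a typical neighbour by about $b$, and so receives back a field of size $b^2k$ that supports its own choice. The annealed approximation omits this feedback. If $b^2k\gg1$, the agent changes its mind only after a shock of that size. A bias $\delta$ among its neighbours changes the required shock by a fraction of order $\delta/b$. For a power-law tail, the odds of such a shock change by a fraction of the same order. The agent therefore amplifies the bias by about $1/b$, however large $k$ is.

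The main work is the proof of disorder. It follows the general method of disagreement percolation \cite{BM}. The usual comparison with a contact process cannot work, since that process has no extinction phase for power-law degrees \cite{BNNS}. I compare with a process in which agents of high degree are both slow to be activated and slow to recover. The idea of analysing such a process through the stationary probability that a subtree with a permanently active parent is empty is due to Bhamidi, Nam, Nguyen and Sly \cite{BNNS}. Their recursion needs exponential moments of the degree, and Section~\ref{ss:rec} develops one that does not.

The paper is organised as follows. Section~\ref{s:model} defines the game and states the main theorem. Section~\ref{s:hyst} proves hysteresis and Section~\ref{s:forget} proves loss of the initial state. Section~\ref{s:phase} derives the phase diagrams, and Section~\ref{s:concl} concludes.

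\section{Ising model and Ising game on random graphs}\label{s:model}

\subsection{Random graphs and the Ising model}

Let $\pi$ be a distribution on $\{1,2,\dots\}$ with finite mean. The graph $\mathcal G_N$ is the configuration model on $N$ vertices with independent degrees of law $\pi$; one half-edge is added if their sum is odd. Its adjacency matrix is $(a_{ij})$. Let $\mathcal T$ be the Galton--Watson tree whose root has degree law $\pi$ and whose other vertices have degree law $\rho$. Two standard facts will be used.

\begin{itemize}
\item[(G1)] $\mathcal G_N$ converges locally in probability to $\mathcal T$ \cite[Chapter 4]{vdH}. Hence, if the vertices carry independent identically distributed marks, the average over $i$ of a bounded function of the marked ball of fixed radius around $i$ converges in probability to its mean on $\mathcal T$.
\item[(G2)] $\mathcal T$ is unimodular \cite{AL}. If $I(o,w)\ge0$ is a measurable isomorphism-invariant function of a tree with two marked vertices, and $\varnothing$ is the root of $\mathcal T$, then $\sum_wI(\varnothing,w)$ and $\sum_oI(o,\varnothing)$ have the same mean.
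\end{itemize}

For comparison, the Ising model on $\mathcal G_N$ has a single transition, at $\tanh(\beta J)=\E_\pi[k]/\E_\pi[k(k-1)]$. It is ordered at all temperatures when $\E_\pi[k^2]=\infty$ \cite{DGH}.

\subsection{Ising game}

Agent $i$ holds a choice $s_i=\pm1$. On revising, it chooses $+1$ with probability
\begin{equation}\label{rule}
F\Bigl(b\Bigl(h+\sum_ja_{ij}s_j\Bigr)\Bigr),\qquad b=2\beta J>0,\quad h=H/J,
\end{equation}
where the $s_j$ are the choices just before the revision. This is the myopic rule of \cite{LSS}, and $F$ is the distribution function of the difference of two utility shocks. Its density $\Phi$ is assumed to be even and to satisfy
\begin{equation}\label{tail}
A^{-1}(1+|x|)^{-1-\mu}\le\Phi(x)\le A(1+|x|)^{-1-\mu}
\end{equation}
for some $A,\mu>0$. Independent Student shocks with $\mu$ degrees of freedom satisfy this, as does the algebraic noise of \cite{FM}.

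Three revision protocols are considered.
\begin{itemize}
\item[(S)] All agents revise simultaneously at times $1,2,\dots$, as in \cite{FM}.
\item[(O)] Agents revise one at a time in a fixed order. Agent $i$ revises at times $t_i,t_i+1,\dots$, where the $t_i$ are independent and uniform on $(0,1)$.
\item[(P)] Agents revise at the rings of independent Poisson clocks of rate one, as in \cite{LSS}.
\end{itemize}
The annealed equation for the equilibria is the same for all three.

Write $\psi=2F-1$. Put $\ch(U,x)=+1$ if $U\le F(x)$ and $\ch(U,x)=-1$ otherwise. A revision in the field $x$ has outcome $\ch(U,x)$, with $U$ a fresh uniform variable on $(0,1)$, and its mean is $\psi(x)$. Copies of the game that use the same revision times and the same variables $U$ preserve the coordinatewise order.

\subsection{Main theorem}

Let $m_N(t)=N^{-1}\sum_is_i(t)$, and let $m_N^\pm(t)$ be this average when all agents start from $\pm1$. Probabilities include the randomness of the graph.

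The game \emph{forgets its initial state} if there is a number $m_*$ such that $m_N(t_N)\to m_*$ in probability, for every sequence $t_N\to\infty$ and every choice of initial configurations. It \emph{shows hysteresis} if there are numbers $m_-<m_+$ such that, for every fixed $t$,
\[
\Prob\bigl(m_N^+(t)\ge m_+\bigr)\to1,\qquad \Prob\bigl(m_N^-(t)\le m_-\bigr)\to1\qquad(N\to\infty).
\]
The two properties exclude each other, as one sees by letting $t_N$ grow slowly.

\begin{theorem}\label{main}
Assume \eqref{tail}. There are constants $0<c_0<C_0$, depending only on $A$ and $\mu$, such that the following holds for every $\pi$ with finite mean and all $|H|\le J/2$.
\begin{enumerate}
\item[(i)] If $R(b)\ge C_0$, the game shows hysteresis under each of {\rm(S), (O), (P)}.
\item[(ii)] If $b\le1$ and $R(b)\le c_0$, the game forgets its initial state under {\rm(S)} and {\rm(O)}. If also $H=0$, then $m_*=0$.
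\end{enumerate}
\end{theorem}

Below, $c$ and $C$ denote positive constants that depend only on $A$ and $\mu$ and may change from line to line. By \eqref{tail}, $F(-x)\asymp(1+x)^{-\mu}$ for $x\ge0$. The hazard rate $\Gamma=\Phi/(1-F)$ therefore satisfies
\begin{equation}\label{hazard}
\Gamma(x)\le C(1+x)^{-1},\qquad \Gamma(-x)\le C(1+x)^{-1-\mu}\qquad(x\ge0).
\end{equation}
Fix $L\ge1$ with $2\Gamma\le L$. Then $\psi$ is $L$-Lipschitz.

\section{Hysteresis}\label{s:hyst}

This section proves Theorem~\ref{main}(i). It uses the standard device of freezing the parent of each vertex at the unfavourable value. The only properties of the noise that it needs are that $\psi$ is odd and Lipschitz and that $\psi(x)\ge c\min(x,1)$ for $x\ge0$. So part (i) also holds for Gumbel and Gauss noise, with a suitable $C_0$.

\begin{lemma}\label{l:gain}
Let $S_k$ be a sum of $k$ independent signs of mean $b\in(0,1)$. Then $\E\psi(bS_k)\ge c\min(b^2k,1)$.
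\end{lemma}

\begin{proof}
The case $k=0$ is trivial. Since $\Prob(S_k=s)/\Prob(S_k=-s)=e^{2s\operatorname{artanh}b}$,
\[
\E\psi(bS_k)=\E\bigl[\psi(b|S_k|)\tanh(|S_k|\operatorname{artanh}b)\bigr]\ge c\,\E\min(b^2S_k^2,1).
\]
We have $\E S_k^2\ge\max(k,k^2b^2)$ and $\E(S_k-kb)^4\le Ck^2$, so $\E S_k^4\le C(\E S_k^2)^2$. The Paley--Zygmund inequality gives $\Prob(S_k^2\ge k/2)\ge c$, and the claim follows.
\end{proof}

Take $C_0\ge2$. Since $R(b)\le1/b$, the hypothesis gives $b\le1/2$. Choose $K$ with $\sum_{k>K}\rho_k\le b^2$. For each non-root vertex $v$ of $\mathcal T$, with degree $k_v$, define processes $\chi_v^j(t)$ by induction on $j$. Put $\chi_v^0\equiv+1$. For $j\ge1$, put $\chi_v^j\equiv-1$ if $k_v>K$. Otherwise $\chi_v^j$ starts from $+1$, and at each revision time $t$ of $v$ it is revised in the field
\[
b\Bigl(-2+\sum_{u\text{ child of }v}\chi_u^{j-1}(t-)\Bigr).
\]

We claim that $\E\chi_v^j(t)\ge b$ for all $j$ and $t$, where the mean includes the tree. Assume this for $j-1$, and condition on $k_v=k\le K$ and on the revision times of $v$. At the last revision of $v$, its $k-1$ children show independent signs with a common mean of at least $b$. By Lemma~\ref{l:gain}, the conditional mean of $\chi_v^j(t)$ is at least $c\min(b^2(k-1),1)-2Lb$, where we take $c\le1$. The same bound holds if $v$ has not yet revised. Averaging over $k$ gives
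\[
\E\chi_v^j(t)\ge c\,(bR(b)-b^2)-2Lb-2b^2\ge b
\]
if $C_0$ is large enough. This proves the claim.

Let the root start from $+1$ and revise in the field $b(h+\sum_u\chi_u^j(t-))$, the sum being over its children. Its mean at any time is at least
\[
\bar m_+=\sum_k\pi_k\,\E\psi\bigl(b(h+S_k)\bigr).
\]

Now make the same construction around a vertex $i$ of $\mathcal G_N$ whose ball of radius $j+1$ is a tree. Use the revision times and uniform variables of the game started from all $+1$. Suppose that $s_i(t)$ is smaller than the value constructed at the root. Trace this violation back through successive last revisions. This produces a descending path of $j$ vertices of degree at most $K$, starting at a neighbour of $i$, with strictly decreasing revision times in $(0,t]$.

Under (S) there is no such path when $j>t$. Under (O) and (P) the expected number of them is at most $k_i(Kt)^j/j!$. Applying (G1) and then letting $j\to\infty$, we obtain $m_N^+(t)\ge\bar m_+-o(1)$ in probability. In the same way $m_N^-(t)\le\bar m_-+o(1)$, where $\bar m_-=\sum_k\pi_k\E\psi(b(h-S_k))$.

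The laws of $S_k$ and $-S_k$ have an ordered coupling that takes the value $(k,-k)$ with positive probability. Since $|h|<1$, this gives $\bar m_-<\bar m_+$. Any $\bar m_-<m_-<m_+<\bar m_+$ now satisfy the definition of hysteresis. \qed

\section{Loss of the initial state}\label{s:forget}

This section proves Theorem~\ref{main}(ii). Write $R=R(b)$. Since $b\le1$, we have $b\le R\le c_0$. The constant $c_0$ is chosen last, so both $b$ and $R$ may be assumed small. From now on $\Prob$ and $\E$ refer to a fixed tree, and $\mathbf E$ denotes the average over the tree.

Put $\lambda_v=b^2k_v$ and $\lambda_0=1/(2L^2)$. Call $v$ a \emph{hub} if $\lambda_v\ge\lambda_0$, and \emph{ordinary} otherwise. The definition of $R$ gives
\begin{equation}\label{Rfacts}
\sum_{b^2k\ge\lambda_0}\rho_k\le\frac{bR}{\lambda_0},\qquad
\sum_{b^2k<\lambda_0}\rho_k\,bk\le R,\qquad
\sum_{bk>1}\rho_k\le R.
\end{equation}

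\subsection{Finite regions of the tree}\label{ss:finite}

Let $r=\lceil\log_2(1/b)\rceil$. A finite set $\Lambda$ of vertices is \emph{admissible} if it contains every ordinary vertex within distance $r+1$ of a hub of $\Lambda$. Let the agents in $\Lambda$ play the game while all others are frozen at values $\omega$. Observed once per unit of time, this is a finite Markov chain with positive transition probabilities. Let $m_w(\Lambda,\omega)$ be the stationary mean of $s_w$.

Root the tree at a vertex $o\notin\Lambda$. Write $\hat v$ for the parent of $v$, $\mathcal C_v$ for its set of children and $|v|$ for its depth. Under (S) and (O) the stationary game can be relabelled as a sequence of \emph{sweeps} $n\in\mathbb Z$:
\begin{equation}\label{sweep}
X_v[n]=\ch(U_v[n],x_v[n]),\qquad x_v[n]=b\Bigl(h+X_{\hat v}[n]+\sum_{u\in\mathcal C_v}X_u[n-1]\Bigr)
\end{equation}
for $v\in\Lambda$, with independent uniform variables $U_v[n]$. Under (S), take $X_v[n]=s_v(2n+|v|)$. Under (O), let $X_v[n]$ be the choice made at time $t_v+n+\sigma_v$, where $\sigma_v$ counts the vertices $u\ne o$ on the path from $o$ to $v$ with $t_u<t_{\hat u}$. In both cases $v$ sees its parent's value from sweep $n$ and its children's values from sweep $n-1$.

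Almost surely there are arbitrarily early sweeps in which all $U_v[n]$, $v\in\Lambda$, are so small that every outcome is $+1$ whatever the fields. Hence \eqref{sweep} has a unique solution indexed by $\mathbb Z$. In particular, $m_w(\Lambda,\omega)=\E X_w[0]$ does not depend on the protocol or on the order of revision.

The key estimate bounds the influence of one frozen agent, uniformly in the region and in the other frozen values.

\begin{proposition}\label{p:infl}
There is a function $I(o,w)\ge0$ of the tree with two marked vertices such that $\mathbf E\sum_wI(\varnothing,w)<\infty$ and
\[
|m_w(\Lambda,\omega)-m_w(\Lambda,\omega')|\le2I(o,w)
\]
whenever $\Lambda$ is admissible, $w\in\Lambda$, $o\notin\Lambda$, and $\omega,\omega'$ differ only at $o$.
\end{proposition}

The proof occupies Sections~\ref{ss:field}--\ref{ss:avg}. Throughout them the tree is rooted at $o$.

\subsection{The field at a hub}\label{ss:field}

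We first bound the choices of the children of a hub by variables that do not depend on the choices of any hub. For $w\neq o$ put $Z_w^{\pm,j}[n]=\pm1$ if $j=0$ or if $w$ is a hub. Otherwise put
\[
Z_w^{\pm,j}[n]=\ch\Bigl(U_w[n],\,b\Bigl(\pm2+\sum_{u\in\mathcal C_w}Z_u^{\pm,j-1}[n-1]\Bigr)\Bigr).
\]
Then $Z^{-,j}_w\le Z^{+,j}_w$, and by symmetry their means are $-\delta_w^j$ and $\delta_w^j$ for some $\delta_w^j\ge0$. For ordinary $w$, the Lipschitz bound on $\psi$ gives
\begin{equation}\label{delta}
\delta_w^j=\tfrac12\E\bigl(Z_w^{+,j}[n]-Z_w^{-,j}[n]\bigr)\le Lb\Bigl(2+\sum_{u\in\mathcal C_w}\delta_u^{j-1}\Bigr).
\end{equation}
If $R\le\lambda_0$, then \eqref{Rfacts} gives $\mathbf E\delta^j\le3Lb+\frac12\mathbf E\delta^{j-1}$. Hence $\mathbf E\delta^r\le6Lb+2^{-r}\le7Lb$.

Put $Y_u^0=Z_u^{-,r+1}$. If $u$ is a hub, put $Y_u^\pm=\mp1$. If $u$ is ordinary, put
\[
Y_u^\pm[n]=\ch\Bigl(U_u[n],\,b\Bigl(h\pm1+\sum_{w\in\mathcal C_u}Z_w^{\mp,r}[n-1]\Bigr)\Bigr).
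\]
Let $v$ be a hub in an admissible set $\Lambda$, and let $u\in\mathcal C_v$. All ordinary vertices used in these definitions belong to $\Lambda$, so monotonicity gives
\begin{equation}\label{sandwich}
\begin{gathered}
X_u[n]\ge Y_u^0[n]\ \text{ always},\\
X_u[n]\ge Y_u^+[n]\ \text{ if }X_v[n]=+1,\qquad X_u[n]\le Y_u^-[n]\ \text{ if }X_v[n]=-1.
\end{gathered}
\end{equation}

Define the \emph{defect} of $u$ to be $e_u=1$ if $u$ is a hub, and
\[
e_u=\min\Bigl(1,\ Lb\sum_{w\in\mathcal C_u}\delta_w^r+b\,\mathbf 1\{bk_u>1\}\Bigr)
\]
if $u$ is ordinary. Let $c_1=\min_{[-2,2]}\Phi$, so that $0<c_1\le1/4$.

\begin{lemma}\label{l:defect}
We have $\pm\E Y_u^\pm[n]\ge c_1b-2e_u$ and $\E Y_u^0[n]\ge-2Lb-e_u$. Moreover, $\mathbf Ee_u\le CbR$.
\end{lemma}

\begin{proof}
The last bound follows from \eqref{Rfacts} and $\mathbf E\delta^r\le7Lb$. The other bounds are trivial if $e_u=1$, so let $e_u<1$. The bound for $Y_u^0$ is \eqref{delta}.

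Put $Z^\pm=\sum_{w\in\mathcal C_u}Z_w^{\pm,r}[n-1]$. By symmetry,
\[
\E\psi(bZ^-)=-\tfrac12\E\bigl[\psi(bZ^+)-\psi(bZ^-)\bigr]\ge-Lb\sum_{w\in\mathcal C_u}\delta_w^r.
\]
Since $h+1\ge1/2$, the difference $\psi(b(h+1+Z^-))-\psi(bZ^-)$ is nonnegative. It is at least $c_1b$ if $bk_u\le1$. Adding these estimates proves the bound for $Y_u^+$. The bound for $Y_u^-$ follows in the same way from $h-1\le-1/2$.
\end{proof}

Put $\gamma=c_1/8$, and call a hub $v$ \emph{regular} if
\[
\sum_{u\in\mathcal C_v}e_u\le\gamma bk_v.
\]
Take $c_0$ so small that $2b\le\gamma\lambda_0$ and that every hub has $k_v\ge4$ and $bk_v\ge1$. For a regular hub $v$, write $\lambda=\lambda_v$ and define the events
\begin{align*}
\mathcal A_v[n]&=\Bigl\{b\sum_{u\in\mathcal C_v}Y_u^+[n-1]\ge2\gamma\lambda,\quad b\sum_{u\in\mathcal C_v}Y_u^-[n-1]\le-2\gamma\lambda\Bigr\},\\
\mathcal K_v[n]&=\Bigl\{b\sum_{u\in\mathcal C_v}Y_u^0[n-1]-2b\ge-C_1\lambda,\quad U_v[n]\le F(-C_1\lambda)\Bigr\}.
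\end{align*}
If $v$ lies in an admissible set, \eqref{sandwich} gives
\begin{equation}\label{onAK}
|x_v[n]|\ge\gamma\lambda\ \text{ on }\mathcal A_v[n],\qquad X_v[n]=+1\ \text{ on }\mathcal K_v[n].
\end{equation}

Each of the three sums has independent terms. By Lemma~\ref{l:defect} and regularity,
\[
\pm b\sum_u\E Y_u^\pm\ge\tfrac34c_1\lambda-2\gamma\lambda=4\gamma\lambda,\qquad b\sum_u\E Y_u^0\ge-(2L+1)\lambda.
\]
Apply Hoeffding's inequality to the first two sums. Apply Chebyshev's inequality to the third, whose variance is at most $\lambda\le\lambda^2/\lambda_0$. For a sufficiently large constant $C_1$ we obtain
\begin{equation}\label{probAK}
\Prob(\mathcal A_v[n]^c)\le2e^{-2\gamma^2\lambda},\qquad \Prob(\mathcal K_v[n])\ge\tfrac12F(-C_1\lambda)\ge c\lambda^{-\mu}.
\end{equation}

\subsection{A dominating process}\label{ss:dom}

Let $\Lambda$, $\omega$, $\omega'$ be as in Proposition~\ref{p:infl}, with $\omega_o=-1$ and $\omega'_o=+1$. Let $X$ solve \eqref{sweep} with frozen values $\omega$. We construct a process $X'\ge X$ with frozen values $\omega'$ from additional independent uniform variables $V_v[n]$. Put
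\begin{equation}\label{q}
q(x,j)=\frac{F(x+2bj)-F(x)}{1-F(x)}=1-\exp\Bigl(-\int_x^{x+2bj}\Gamma\Bigr)\le1-e^{-Lbj}.
\end{equation}
Let $\Delta_v[n]$ be the number of disagreements between $X$ and $X'$ among the values that $v$ sees in sweep $n$. For $v\in\Lambda$, set $X'_v[n]=+1$ exactly when
\[
X_v[n]=+1\quad\text{or}\quad V_v[n]\le q(x_v[n],\Delta_v[n]).
\]
Given all earlier revisions, this has probability $F(x_v[n]+2b\Delta_v[n])$, which is the correct probability for $X'$. The construction can be started at any sweep in which $X\equiv+1$ on $\Lambda$. It therefore defines a stationary pair, and $\E X'_w[0]=m_w(\Lambda,\omega')$.

\begin{lemma}\label{l:thr}
There are independent thresholds $\Theta_v[n]\in\{1,2,\dots,\infty\}$, for $v\ne o$ and $n\in\mathbb Z$, that do not depend on $\Lambda,\omega,\omega'$ and have the following properties. The function $f_v(j)=\Prob(\Theta_v[n]\le j)$ depends only on the subtree of $v$, and:
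\begin{enumerate}
\item[(a)] $f_v(j)\le1-e^{-Lbj}$, with equality if $v$ is ordinary;
\item[(b)] if $v$ is a regular hub and $j_v=\gamma bk_v/4$, then
\[
\Prob(\Theta_v[n]=\infty)\ge c\lambda_v^{-\mu},\qquad f_v(j)\le Cbj\lambda_v^{-1-\mu}\quad\text{for }j\le j_v;
\]
\item[(c)] if $v\in\Lambda$ and $X_v[n]\ne X'_v[n]$, then $\Delta_v[n]\ge\Theta_v[n]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Theta_v[n]=\min\{j\ge1:V_v[n]\le Q(j)\}$, where $Q(j)=1-e^{-Lbj}$ except in two cases. Both concern a regular hub $v$. On $\mathcal K_v[n]$, put $Q\equiv0$. On $\mathcal A_v[n]\setminus\mathcal K_v[n]$, and for $j\le j_v$, put
\[
Q(j)=\min\Bigl(1-e^{-Lbj},\ C_2bj\bigl[\lambda_v^{-1-\mu}+\lambda_v^{-1}\mathbf 1\{U_v[n]>F(\gamma\lambda_v)\}\bigr]\Bigr).
\]
The function $Q$ is nondecreasing, so $f_v(j)=\E Q(j)$. This gives (a). Part (b) follows from \eqref{probAK} and $1-F(\gamma\lambda_v)\le C\lambda_v^{-\mu}$.

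For (c) it suffices to show that $q(x_v[n],j)\le Q(j)$ whenever $X_v[n]=-1$. By \eqref{q} and \eqref{onAK}, only the second exceptional case needs checking. There $|x_v[n]|\ge\gamma\lambda_v$ and $2bj\le\gamma\lambda_v/2$.

If $x_v[n]\le-\gamma\lambda_v$, then \eqref{hazard} gives $q\le Cbj\lambda_v^{-1-\mu}$. If $x_v[n]\ge\gamma\lambda_v$, then \eqref{hazard} gives $q\le Cbj/\lambda_v$, and $X_v[n]=-1$ forces $U_v[n]>F(\gamma\lambda_v)$. So a large enough constant $C_2$ works.

It remains to check independence. For a regular hub $v$, the threshold $\Theta_v[n]$ is a function of $V_v[n]$, $U_v[n]$ and the variables $U_w[n-|w|+|v|]$, where $w$ ranges over ordinary descendants whose nearest hub ancestor is $v$. Every other threshold is a function of its own $V_v[n]$. These sets of variables are disjoint for distinct pairs $(v,n)$.
\end{proof}

Truncate the tree at depth $\ell$, keeping the degrees, defects and thresholds of the full tree. Define a $\{0,1\}$-valued process by $\eta_o\equiv1$ and
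\begin{equation}\label{eta}
\eta_v[n]=\mathbf 1\Bigl\{\eta_{\hat v}[n]+\sum_{u\in\mathcal C_v}\eta_u[n-1]\ge\Theta_v[n]\Bigr\},
\end{equation}
with $\eta_u\equiv0$ beyond depth $\ell$. A vertex with value $1$ is \emph{active}, and a set with no active vertex is \emph{empty}.

By (a), in each sweep there is a positive probability that $\Theta_v[n]>k_v$ for all $v$, which makes every $v\ne o$ inactive. So \eqref{eta} has a unique solution indexed by $\mathbb Z$. It is stationary, it is a decreasing function of the thresholds, and it increases with $\ell$.

Suppose that $\Lambda$ lies within depth $\ell$. Start from a sweep in which $X=X'$ on $\Lambda$. By (c) and induction, every later disagreement occurs at an active vertex. Hence the inequality in Proposition~\ref{p:infl} holds with
\begin{equation}\label{defI}
I(o,w)=\lim_{\ell\to\infty}\Prob(\eta_w[0]=1)\quad(w\neq o),\qquad I(o,o)=0.
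\end{equation}
It remains to bound the mean number of active vertices uniformly in $\ell$.

\subsection{Recursion on subtrees}\label{ss:rec}

Let $T_v$ be the truncated subtree of $v\ne o$. Let $\eta^v$ be the stationary solution of \eqref{eta} on $T_v$ when the parent of $v$ is held active. Write $|\cdot|$ for the number of active vertices, and put
\[
\nu_v=\Prob(|\eta^v[0]|=0),\qquad y_v=\frac{\E|\eta^v[0]|}{\nu_v},\qquad z_v=y_v-f_v(1).
\]
Beyond depth $\ell$, put $y_v=z_v=0$.

Let $\xi^v$ obey the same rule as $\eta^v$, but start empty at sweep $-1$. Let $\mathcal S_j^v$ be the event that $\xi^v$ is nonempty in all of the sweeps $0,\dots,j$. Decomposing $\eta^v$ according to its last empty sweep gives
\begin{equation}\label{renewal}
y_v=\sum_{j\ge0}\E\bigl[|\xi^v[j]|;\,\mathcal S_j^v\bigr].
\end{equation}
An empty subtree can become nonempty only through its top vertex, so $\Prob(\mathcal S_0^v)=f_v(1)$. Therefore
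\begin{equation}\label{zfacts}
\sum_{j\ge1}\Prob(\mathcal S_j^v)\le z_v,\qquad
\Prob\bigl(|\eta^v[-1]|>0,\ |\eta^v[0]|>0\bigr)\le z_v,\qquad y_v\le Lb+z_v.
\end{equation}
Thus $z_v$ controls all activity that lasts longer than one sweep. We shall show that its mean is much smaller than $b$.

For the rest of this subsection fix $v$ and work with the process $\eta^v$. Put $p=\Prob(\eta_v^v[0]=1)$, so that $p<1$. Sums and products over $u$ run over $\mathcal C_v$. Define
\[
W(s)=\sum_uy_u\prod_{u'\ne u}(1+sy_{u'}).
\]
We use Harris's inequality \cite{Harris}: two increasing events of independent variables are positively correlated, and an increasing event is negatively correlated with a decreasing one.

\begin{lemma}\label{l:flux}
For each child $u$, the probability that $T_u$ is nonempty in two given consecutive sweeps is at most $pz_u$. Moreover,
\begin{equation}\label{zrec}
z_v\le\frac p{1-p}\bigl(Lbk_v+4W(p)\bigr).
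\end{equation}
\end{lemma}

\begin{proof}
Let $\nu'_u$ be the probability that $T_u$ is empty in a given sweep. Suppose that $T_u$ is nonempty at sweep $0$ and was last empty at sweep $-j-1$. Then the event
\[
\mathcal B_j=\{T_u\text{ is empty at sweep }-j-1,\ \ v\text{ is active at sweep }-j\}
\]
occurs. By Harris's inequality, $\Prob(\mathcal B_j)\le\nu'_up$.

During sweeps $-j,\dots,0$ the process on $T_u$ is dominated by a time-shifted copy of $\xi^u$. This copy uses only the thresholds in $T_u$ from sweep $-j$ onwards, so it is independent of $\mathcal B_j$. Summing over $j\ge1$ and using \eqref{zfacts} proves the first assertion. Summing over $j\ge0$ and using \eqref{renewal} gives
\begin{equation}\label{child}
1-\nu'_u\le\E\sum_{w\in T_u}\eta_w^v[0]\le p\,\nu'_u\,y_u.
\end{equation}
In particular, $1/\nu'_u\le1+py_u$.

Harris's inequality also gives $\nu_v\ge(1-p)\prod_u\nu'_u$. Since $\prod_u(1+py_u)\le1+pW(p)$, we obtain
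\begin{equation}\label{yrec}
y_v\le\frac{p+p\sum_u\nu'_uy_u}{(1-p)\prod_u\nu'_u}\le\frac p{1-p}\bigl(1+2W(p)\bigr).
\end{equation}
For a hub this implies \eqref{zrec}, because $bk_v\ge1$.

For ordinary $v$ we have $f_v(j)\le jf_v(1)$. With \eqref{child} this gives
\[
p\le f_v(1)\Bigl(1+p\sum_uy_u\Bigr)\le f_v(1)+pW(p)\le Lb+W(p).
\]
Hence
\[
\frac p{1-p}-f_v(1)=p-f_v(1)+\frac{p^2}{1-p}\le\frac p{1-p}\bigl(Lb+2W(p)\bigr).
\]
Together with \eqref{yrec}, this proves \eqref{zrec}.
\end{proof}

Next we bound $p$. For a large constant $C_*$, put
\[
a=a_v=C_*\min\Bigl(b,\frac1{bk_v}\Bigr),\qquad \tilde z_u=z_u+e_u,\qquad g(t)=\sum_u\min(1,at\tilde z_u).
\]
Let $M_v$ be the least positive integer $M$ with $g(M)\le M$. The function $g$ is bounded, nondecreasing and concave, and $g(0)=0$. So $M_v$ exists, and
\begin{equation}\label{gfacts}
g(t)\le t\quad\text{for all real }t\ge M_v,\qquad g(M_v)\ge M_v-1.
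\end{equation}

\begin{lemma}\label{l:p}
If $C_*$ is large enough, then $p\le aM_v$ and $(1-p)^{-1}\le2e^{2LC_*M_v}$.
\end{lemma}

\begin{proof}
For the first bound we may assume that $aM_v<1$. It suffices to show that
\begin{equation}\label{pineq}
p\le\frac a2\Bigl(1+\sum_u\min(1,pz_u)\Bigr).
\end{equation}
Indeed, $t=p/a$ then satisfies $t\le(1+g(t))/2$. If $t>M_v$, then \eqref{gfacts} gives $t\le1$, a contradiction.

Let $\mathcal N$ be the number of children $u$ such that $T_u$ is nonempty in both sweeps $-2$ and $-1$. By Lemma~\ref{l:flux}, $\E\mathcal N\le\sum_u\min(1,pz_u)$. A child that is active at sweep $-1$ but is not counted by $\mathcal N$ must have $\eta_v^v[-1]=1$ and $\Theta_u[-1]=1$. These two events are independent.

\emph{Ordinary $v$.} By Lemma~\ref{l:thr}(a),
\[
p\le Lb\,(1+\E\mathcal N+k_v\,p\,Lb).
\]
Since $L^2b^2k_v\le1/2$, we get $p\le2Lb(1+\E\mathcal N)$. Here $a=C_*b$, so \eqref{pineq} holds if $C_*\ge4L$.

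\emph{Hub $v$.} Here $a\ge\lambda_0C_*/(bk_v)$. Since $1/a>M_v$, \eqref{gfacts} gives
\[
\sum_u\min(1,\tilde z_u)=g(1/a)\le\frac{bk_v}{\lambda_0C_*}\le\frac{j_v}{10},
\]
provided that $C_*\ge40/(\gamma\lambda_0)$. As $e_u\le1$, it follows that $v$ is regular.

The process on $T_u$ is dominated by $\eta^u$, and these processes are independent for different children. By \eqref{zfacts}, $\mathcal N$ is therefore dominated by a sum of independent indicators whose means total at most $j_v/10$. The exponential Markov inequality gives
\[
\Prob(1+\mathcal N>j_v)\le\exp\bigl(1-j_v+(e-1)j_v/10\bigr)\le e^{1-j_v/2}.
\]

By stationarity, the probability that $v$ switches off in sweep $0$ equals the probability that it switches on. The former is at least $c\lambda_v^{-\mu}p$, by Lemma~\ref{l:thr}(b). If $v$ is inactive at sweep $-1$, it sees at most $1+\mathcal N$ active vertices in sweep $0$. Using Lemma~\ref{l:thr}(b) again,
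\[
c\lambda_v^{-\mu}p\le Cb\lambda_v^{-1-\mu}(1+\E\mathcal N)+e^{1-j_v/2}.
\]
Now $b/\lambda_v=1/(bk_v)$. Also $\lambda_v\le4j_v/\gamma$, so $\lambda_v^\mu e^{-j_v/2}\le C/j_v$. Thus
\[
p\le\frac C{bk_v}(1+\E\mathcal N),
\]
with $C$ independent of $C_*$. This gives \eqref{pineq} for large $C_*$.

The second bound follows from the first if $aM_v\le1/2$. Otherwise $bk_v\le C_*/a<2C_*M_v$, and $1-p\ge e^{-Lbk_v}$ by Lemma~\ref{l:thr}(a).
\end{proof}

\subsection{Averaging over the tree}\label{ss:avg}

Now let the tree be $\mathcal T$, with $o$ its root. Put $\alpha=4LC_*+1$. We prove by induction from the bottom level upwards that
\begin{equation}\label{IH}
\mathbf E\tilde z_v\le\tfrac13e^{-\alpha}b.
\end{equation}
At depth $\ell+1$ we have $z_v=0$, so \eqref{IH} follows from Lemma~\ref{l:defect} if $c_0$ is small.

Suppose that \eqref{IH} holds for the children of $v$, and condition on $k_v=k$. The pairs $(y_u,\tilde z_u)$, $u\in\mathcal C_v$, are independent and identically distributed, and their law does not depend on $k$. Lemmas~\ref{l:flux} and~\ref{l:p} bound $z_v$ in terms of $M_v$. Summing over the possible values of $M_v$ and using \eqref{gfacts},
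\begin{equation}\label{sumM}
z_v\le\sum_{M\ge1}2aMe^{2LC_*M}\bigl(Lbk+4W(aM)\bigr)\,e^{\alpha(g(M)-M+1)}.
\end{equation}

For $t\ge0$ we have
\[
(1+t)e^{\alpha\min(1,t)}\le(1+t)\bigl(1+e^\alpha\min(1,t)\bigr)\le1+3e^\alpha t.
\]
Also $1+sy_u\le(1+sLb)(1+s\tilde z_u)$ for $s\ge0$, by \eqref{zfacts}. The induction hypothesis therefore gives
\begin{align*}
\mathbf E\bigl[(1+sy_u)e^{\alpha\min(1,s\tilde z_u)}\bigr]&\le(1+sLb)(1+sb)\le e^{2Lsb},\\
\mathbf E\bigl[y_ue^{\alpha\min(1,s\tilde z_u)}\bigr]&\le2Le^\alpha b.
\end{align*}
Take $s=aM$, and note that $sbk\le C_*M$. By independence,
\[
\mathbf E\bigl[e^{\alpha g(M)}\mid k\bigr]\le e^{2LC_*M},\qquad
\mathbf E\bigl[W(aM)e^{\alpha g(M)}\mid k\bigr]\le2Le^\alpha bk\,e^{2LC_*M}.
\]
Substituting in \eqref{sumM} and using the choice of $\alpha$,
\[
\mathbf E[z_v\mid k]\le C\,abk\sum_{M\ge1}Me^{-M}\le Cb\min\Bigl(bk,\frac1b\Bigr).
\]
Average over $k$ with law $\rho$ and add the bound of Lemma~\ref{l:defect}. This gives $\mathbf E\tilde z_v\le CbR$. None of the constants depends on $c_0$, so for small $c_0$ this proves \eqref{IH}.

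It follows that $\mathbf Ey_v\le2Lb$ for every $\ell$. On the subtree of a child $u$ of $o$, the process $\eta$ is $\eta^u$, and $\E|\eta^u[0]|\le y_u$. By \eqref{defI} and monotone convergence,
\[
\mathbf E\sum_wI(\varnothing,w)\le2Lb\,\E_\pi[k]<\infty.
\]
This completes the proof of Proposition~\ref{p:infl}. \qed

\subsection{From the tree to the random graph}

Let $\Lambda_n$ consist of the hubs within distance $n$ of the root $\varnothing$ of $\mathcal T$, together with the ordinary vertices within distance $n+r+1$. This set is admissible. Let $\bar m_n^\pm$ be the tree average of $m_\varnothing(\Lambda_n,\omega)$ for $\omega\equiv\pm1$.

Only finitely many frozen vertices are adjacent to $\Lambda_n$, and all of them are at distance greater than $n$ from $\varnothing$. Change them from $-1$ to $+1$ one at a time. Proposition~\ref{p:infl} and (G2) give
\[
0\le\bar m_n^+-\bar m_n^-\le2\,\mathbf E\!\!\sum_{\operatorname{dist}(o,\varnothing)>n}\!\!I(o,\varnothing)
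=2\,\mathbf E\!\!\sum_{\operatorname{dist}(\varnothing,w)>n}\!\!I(\varnothing,w)\longrightarrow0.
\]
By monotonicity, $\bar m_n^+$ decreases and $\bar m_n^-$ increases with $n$. They therefore have a common limit $m_*$. If $H=0$, symmetry gives $\bar m_n^-=-\bar m_n^+$, and so $m_*=0$.

Fix integers $n$ and $t$, and let $t_N\to\infty$. Consider a vertex $i$ of $\mathcal G_N$ whose ball of radius $n+r+2$ is a tree. Run the game on the set $\Lambda_n$ around $i$ during $(t_N-t,t_N]$, starting from all $+1$ and with $+1$ frozen outside. Use the revision times and uniform variables of the actual game. The resulting value at $i$ is an upper bound for $s_i(t_N)$, whatever the initial configuration was.

Under (S) and (O), the law of the marks used in this construction does not depend on $t_N$. By (G1), the average of these upper bounds over $i$ converges in probability to its mean on $\mathcal T$. That mean tends to $\bar m_n^+$ as $t\to\infty$, by convergence of the finite chains of Section~\ref{ss:finite}.

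The same argument gives the lower bound $\bar m_n^-$. Letting $n\to\infty$, we conclude that $m_N(t_N)\to m_*$ in probability. This proves Theorem~\ref{main}(ii). \qed

\section{Phase diagrams}\label{s:phase}

Throughout this section the noise satisfies \eqref{tail}, $|H|\le J/2$, and the protocol is (S) or (O).

\subsection{Power-law degrees}

\begin{corollary}\label{c:power}
Let $\pi$ have finite mean, and put $\bar\pi(x)=\sum_{k\ge x}\pi_k$.
\begin{enumerate}
\item[(a)] If $x^{3/2}\bar\pi(x)\to0$, in particular if $\E_\pi[k^{3/2}]<\infty$, the game forgets its initial state for all sufficiently small $\beta J$.
\item[(b)] If $x^{3/2}\bar\pi(x)\to\infty$, the game shows hysteresis for all sufficiently small $\beta J>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
With $K=b^{-2}$ we have $R(b)=K^{-1/2}\,\E_\pi[k\min(k,K)]/\E_\pi[k]$, and
\[
\E_\pi[k\min(k,K)]=\int_0^K2x\,\bar\pi(x)\,dx+K\int_K^\infty\bar\pi(x)\,dx.
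\]
In case (a) this is $o(K^{1/2})$, so $R(b)\to0$ as $b\to0$. In case (b) it is at least $K^2\bar\pi(K)$, so $R(b)\to\infty$. Now apply Theorem~\ref{main}.
\end{proof}

Table 1 compares the result with the earlier ones. In its middle column the annealed approximation gives the wrong phase for power-law noise.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & $2<\tau<5/2$ & $5/2<\tau\le3$ & $\tau>3$\\ \hline
Annealed approximation \cite{LSS} & ordered & ordered & disordered\\ \hline
Ising model (Gumbel noise) \cite{DGH} & ordered & ordered & disordered\\ \hline
Power-law noise, (S) or (O) & ordered & disordered & disordered\\ \hline
\end{tabular}

\smallskip
{\small Table 1. The phase at high noise for $\pi_k\asymp k^{-\tau}$ and $H=0$.}
\end{center}

\subsection{Order created by noise}

Unlike the annealed parameter, $R(b)$ need not increase with $b$.

\begin{corollary}\label{c:reentrant}
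\begin{enumerate}
\item[(a)] For each $\tau\in(2,5/2)$ there is a distribution with $\pi_k\asymp k^{-\tau}$ for $k\ge3$ such that the game forgets its initial state at some $b_1>0$, but shows hysteresis for all sufficiently small $b>0$.
\item[(b)] Let $\pi$ give the degree $4^{i^2}$ a weight proportional to $i\,8^{-i^2}$, for $i=1,2,\dots$. For all large $j$, the game shows hysteresis at $b=2^{-j^2}$ and forgets its initial state at $b=2^{-j^2-j}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $\pi'_k\propto k^{-\tau}$ for $k\ge3$. Let $\pi$ be the mixture of $\pi'$, with weight $\varepsilon$, and the point mass at $3$, with weight $1-\varepsilon$. For $b_1=\min(1,c_0/6)$,
\[
R(b_1)\le3b_1+\frac{\varepsilon\,\E_{\pi'}[k]}{3b_1}\le c_0
\]
if $\varepsilon$ is small. Now apply Theorem~\ref{main}(ii) and Corollary~\ref{c:power}(b).

(b) The mean degree is finite. With $Z=\sum_ii\,2^{-i^2}$,
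\[
R(b)=Z^{-1}\sum_{i\ge1}i\,\min\Bigl(b\,2^{i^2},\frac1{b\,2^{i^2}}\Bigr).
\]
Hence $R(2^{-j^2})\ge j/Z$, while $R(2^{-j^2-j})=O(j2^{-j})$. Apply Theorem~\ref{main}.
\end{proof}

\section{Conclusions}\label{s:concl}

The following results have been proved for the Ising game on the configuration model with finite mean degree, for noise with symmetric power-law tails, $|H|\le J/2$, and simultaneous or fixed-order revision.
\begin{itemize}
\item For $2\beta J\le1$, the game shows hysteresis when the parameter $R$ of \eqref{defR} is large and forgets its initial state when $R$ is small. The constants do not depend on the degree distribution.
\item For power-law degrees, the exponent separating order from disorder at high noise is $5/2$. An infinite second moment of the degree does not imply hysteresis.
\item Raising the noise can create order, and the two phases can alternate infinitely many times.
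\end{itemize}

The paper does not locate the transition within the range $c_0<R<C_0$. It also does not prove loss of the initial state under the Poisson protocol (P), where the relabelling \eqref{sweep} is not available, or for noise with lighter tails such as Gauss noise.

\end{document}
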